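# VARIABLE THRESHOLDS FOR APPROXIMATE NORM MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The largest $p$-norm of a point of a polytope in $R^n$, given by linear inequalities, is shown to be NP-hard to approximate within $n^{(p-1)/p^2-\varepsilon}$ for every fixed real $p>1$, and within $n^{1/4-\varepsilon}$ for $1\le p\le 2$. Unless P = NP, the first exponent is exact for polytopes in the nonnegative orthant. If the polytope may be given as a linear image of a polytope of higher dimension, the hardness exponent for $1\le p\le2$ rises to $1/(p+2)$. One linear program attains this exponent, up to a logarithmic factor, when the image lies in $[-1,1]^n$ and has an integer point of largest norm. All reductions are deterministic, and none uses the PCP theorem.

AMS Subject Classifications: 68Q17, 90C05, 90C26.

Key Words: Norm maximization, polytope, hardness of approximation, linear programming.

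## 1. Introduction

Mangasarian and Shiau [11] studied the problem

$$\omega_p(X):=\max_{x\in X}\|x\|_p \tag{1.1}$$

over a *polytope*, that is, a nonempty bounded set

$$X=\{x\in R^n \mid Ax\ge b\} \tag{1.2}$$

defined by $m$ rational inequalities. They proved that (1.1) is NP-hard for every $p\in[1,\infty)$, by asking whether a hyperplane section of the cube contains a vertex of the cube. They also solved the case $p=\infty$ by $2n$ linear programs, and obtained an upper bound on $\omega_p(X)$ from one linear program. Here we ask how accurate a polynomial-time bound can be.

To *approximate within $R$* is to compute a number between $\omega_p(X)$ and $R\,\omega_p(X)$. The exponent $p$ is fixed throughout. We also consider *projected polytopes*

$$X=\{Cz \mid Az\ge b\}\subset R^n, \tag{1.3}$$

where $C$ is rational and $\{z\mid Az\ge b\}$ is a polytope with $m$ inequalities. In (1.3), $n$ counts the rows of $C$, and $z$ may have many more components.

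Bodlaender, Gritzmann, Klee and van Leeuwen [4] extended NP-hardness to parallelotopes. Knauer, König and Werner [10] treated the dimension as a parameter. Following the work of Bellare and Rogaway [2] on quadratic programming, Brieden [5] ruled out every constant factor for (1.1) unless P = NP. The strongest earlier bound known to us is due to Bhattiprolu [3]. He rules out the factor $2^{\log^{1-\varepsilon}n}$ for the Euclidean norm over sections of the cross-polytope, assuming that NP has no randomized quasipolynomial algorithms. For bodies given only by an oracle, the best factor is $n^{\min\{1/2,1/p\}}$ up to logarithms [6], but the lower bounds of that model do not apply to explicit inequalities.

We prove NP-hardness for polynomial factors, and we find the exact exponent for two classes of instances. Table 1 summarizes the results. An entry $a$ under "Hard" means that approximation within $n^{a-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Under "Achieved" it means that polynomial time suffices for the factor $n^a$, up to a factor $O(\log m)$.

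| Instances | Range of $p$ | Hard | Achieved | Method |
|---|---|---|---|---|
| 1. Polytopes in $R^n_+$ | $1<p<\infty$ | $(p-1)/p^2$ | $(p-1)/p^2$ | $n+1$ linear programs |
| 2. Projected polytopes in $[-1,1]^n$ promised to have an integer maximizer | $1\le p\le2$ | $1/(p+2)$ | $1/(p+2)$ | One linear program |
| 3. All projected polytopes | $1\le p\le 2$ | $1/(p+2)$ | $1/(2p)$ | One linear program |
| 4. All polytopes | $1\le p\le2$ | $1/4$ | $1/(2p)$ | One linear program |
| 5. All polytopes | $2<p<\infty$ | $(p-1)/p^2$ | $1/p$ | $2n$ linear programs for $\omega_\infty$ [11] |

Table 1. Exponents for approximating $\max_{x\in X}\|x\|_p$.

Rows 1 and 2 are tight. We do not close the gaps in the other rows, except at $p=2$.

Our reduction uses local probability distributions with consistent marginals, as in Sherali and Adams [14]. Consistent local tables and collision counts also underlie the polynomial-factor hardness that Hair and Sahai [8] proved for lattices and codes. Their argument bounds the support of a solution from below, whereas we must show that the mass of a real solution is spread out. We combine iterated hashing [15] with the device of following a disagreement between two inputs through a circuit [9].

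Section 2 gives the upper bounds. Section 3 constructs a linear system all of whose solutions are spread out when a given formula is unsatisfiable. Section 4 derives the hardness results from it.

## 2. Bounding $\max_{x\in X}\|x\|_p$

The bound for row 1 is elementary interpolation. We record it because Section 4 shows that its exponent cannot be improved.

**2.1 Proposition.** Let $X\subset R^n_+$ be a polytope and let $1\le p<\infty$. Let $x^0$ maximize $\sum_jx_j$ over $X$, let $x^j$ maximize $x_j$ for $1\le j\le n$, and put $v:=\max_{0\le j\le n}\|x^j\|_p$. Then

$$v\le\omega_p(X)\le n^{(p-1)/p^2}v .$$

*Proof.* Every $x\in X$ has $\|x\|_\infty\le v$ and $\|x\|_1\le\|x^0\|_1\le n^{1-1/p}v$. Hence $\|x\|_p^p\le\|x\|_\infty^{p-1}\|x\|_1\le n^{1-1/p}v^p$. □

For (1.3) we multiply the constraints in pairs and linearize, as in [14]. This gives the following linear program in a vector $c$ and a symmetric matrix $Y$, in which the matrix inequality is entrywise:

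$$\gamma:=\max\{\operatorname{tr}(CYC^T)\mid Ac\ge b,\ \ AYA^T-Acb^T-bc^TA^T+bb^T\ge0\}. \tag{2.1}$$

We analyze it with random signs, in the manner of [12].

**2.2 Theorem.** Let $X$ be a projected polytope and let $1\le p\le2$. Then (2.1) is solvable and

$$\omega_2^2\le\gamma\le7\sqrt{\ln 2m}\;n^{1-1/p}\,\omega_p\,\omega_2 . \tag{2.2}$$

*Proof.* Let $Z:=\{z\mid Az\ge b\}$. Each $z\in Z$ gives the feasible pair $(z,zz^T)$, which proves the first inequality.

Now let $(c,Y)$ be any feasible pair, and put $W:=Y-cc^T$ and $s:=Ac-b$. The matrix constraint reads $AWA^T+ss^T\ge0$. Let $a_i^T$ be the $i$th row of $A$.

If $s_i>0$, the $i$th column of this constraint shows that $c+Wa_i/s_i\in Z$, and we put $y^i:=CWa_i/s_i$. If $s_i=0$, then $AWa_i\ge0$, so $Wa_i=0$ because $Z$ is bounded, and we put $y^i:=0$. In both cases $\|y^i\|_2\le2\omega_2$ and

$$a_i^TWC^T\zeta=s_i\,(y^i\cdot\zeta)\qquad\text{for all }\zeta\in R^n .$$

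Thus $c+WC^T\zeta/R\in Z$ whenever $R>\max_i|y^i\cdot\zeta|$. It follows that

$$\|CWC^T\zeta\|_p\le2\omega_p\max_i|y^i\cdot\zeta| .$$

Take $\zeta$ uniform on $\{-1,1\}^n$. Hölder's inequality and the standard bound on the expected maximum of subgaussian variables give

$$\operatorname{tr}(CWC^T)=E\,\zeta^TCWC^T\zeta\le n^{1-1/p}\cdot2\omega_p\cdot2\omega_2\sqrt{2\ln2m}.$$

Adding $\|Cc\|_2^2\le\omega_2^2\le\omega_p\omega_2$ and using $m\ge2$ gives (2.2). □

**2.3 Corollary.** Let $X$ be a projected polytope and let $1\le p\le2$.

(i) The number $n^{1/p-1/2}\gamma^{1/2}$ approximates $\omega_p$ within $(49\ln2m)^{1/4}n^{1/(2p)}$.

(ii) If $X\subset[-1,1]^n$ and $\omega_p$ is attained at an integer point, then $\min\{\gamma,n\}^{1/p}$ approximates $\omega_p$ within $(49\,n\ln 2m)^{1/(p+2)}$.

*Proof.* Part (i) follows from (2.2) and $\omega_2\le\omega_p\le n^{1/p-1/2}\omega_2$. In (ii) we have $\omega_2^2=\omega_p^p$, and therefore

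$$\omega_p^p\le\min\{\gamma,n\}\le\gamma^{2p/(p+2)}\,n^{(2-p)/(p+2)}\le(49\,n\ln2m)^{p/(p+2)}\,\omega_p^p .\qquad\square$$

## 3. A linear system with spread-out solutions

Write $[q]:=\{1,\dots,q\}$. All our reductions start from the following result.

**3.1 Theorem.** Fix $\alpha>0$ and $0<\eta\le1$. Fix any sufficiently large integer $q$, and put $D:=\lfloor q^\alpha\rfloor$. For a 3-CNF formula $\varphi$ with $N\ge2$ variables, put $T:=\lceil\log_2N\rceil$ and $K:=D^T$.

One can construct in deterministic polynomial time a system of linear equations with data in $\{0,\pm1\}$. Its variables are nonnegative and consist of a vector $\xi$ with $N^{O(1)}$ components together with

$$\mu_\sigma(o),\qquad \sigma\in[D]^T,\ o\in[q]^T .$$

The variables are partitioned into groups, each constrained to have sum 1, and every $\mu_\sigma$ is a group. The solution set $P$, which may be empty, has the following properties.

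(i) If $\varphi$ is satisfiable, then $P$ contains a 0–1 point.

(ii) If $\varphi$ is unsatisfiable, then $\sum_{\sigma,o}\mu_\sigma(o)^{1+\alpha}\le K^\eta$ throughout $P$.

In the intended solution, $\mu_\sigma$ is concentrated on a hash of a satisfying assignment, computed in $T$ steps with seed $\sigma$. The steps use two families of maps of constant size. These are forms of an extractor [13] and of a lossless expander [7].

**3.2 Lemma.** Let $D,q,\Lambda$ be positive integers, let $\Gamma$ be a set of size $8D^2\Lambda$, and let $\Omega$ be a nonempty finite set. Put $t:=\lceil\ln|\Omega|\rceil+1$. There are maps $h_d:\Omega\to[q]$ and $g_d:\Omega\to\Gamma$, for $d\in[D]$, such that the following hold for every probability distribution $\nu$ on $\Omega$.

(a) There are a set $U\subset\Omega$ with $|U|\le2Dq$ and sets $E(u)\subset[D]$ with $|E(u)|\le2t$ such that

$$\nu\{u\notin U\mid d\notin E(u),\ h_d(u)=w\}\le4/q\qquad\text{for all }d,w .$$

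(b) There are sets $F(u)\subset[D]$ with $|F(u)|\le2t$ such that $d\in F(u)\cup F(u')$ whenever $u\ne u'$, $g_d(u)=g_d(u')=w$ and $\nu(g_d^{-1}(w))>1/\Lambda$.

*Proof.* Choose all values of the maps independently and uniformly.

(a) Put $M:=Dq$. If $|\Omega|<M$, take $U=\Omega$ and all $E(u)$ empty. Otherwise, for $S\subset\Omega$ with $|S|=M$ and for $H\subset[D]\times[q]$, let $I(S,H)$ count the pairs $(u,d)$ with $u\in S$ and $(d,h_d(u))\in H$. This is a sum of independent indicators with mean $M|H|/q$, so its exponential has mean at most $\exp(2M|H|/q)$. Hence

$$I(S,H)<M(2|H|/q+t) \tag{3.1}$$

fails with probability at most $e^{-tM}$. There are at most $(2|\Omega|)^M<e^{tM}$ pairs $(S,H)$. We may therefore fix $h$ so that (3.1) always holds.

Given $\nu$, let $U_0:=\{u\mid\nu(u)>1/M\}$, and let $\nu'$ be the restriction of $\nu$ to $\Omega\setminus U_0$. Let $H$ consist of the pairs $(d,w)$ with $\nu'(h_d^{-1}(w))>4/q$. Let $\deg u$ count the $d$ with $(d,h_d(u))\in H$, and let $\Delta$ be the average of the $M$ largest degrees. Since $\nu'$ has mass at most 1 and atoms at most $1/M$,

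$$4|H|/q\le\sum_u\nu'(u)\deg u\le\Delta<2|H|/q+t .$$

Thus $2|H|/q<t$ and $\Delta<2t$, so fewer than $M$ elements have degree above $2t$. Add these elements to $U_0$ to form $U$. Put $E(u):=\{d\mid(d,h_d(u))\in H\}$ for $u\notin U$, and $E(u):=\emptyset$ for $u\in U$. The set in (a) is empty if $(d,w)\in H$, and has measure at most $4/q$ otherwise.

(b) Now put $M:=D\Lambda$ and $\mathcal N(S):=\{(d,g_d(u))\mid u\in S,\ d\in[D]\}$. If $|S|=j\le M$, expose these $Dj$ pairs one at a time. Each repeats an earlier pair with conditional probability at most $M/|\Gamma|=1/(8D)$. So the probability of at least $tj$ repetitions is at most

$$\binom{Dj}{tj}(8D)^{-tj}\le (e/8)^{tj}\le e^{-tj}.$$

Since $\sum_{j\ge1}(|\Omega|e^{-t})^j<1$, we may fix $g$ so that

$$|\mathcal N(S)|>(D-t)|S|\qquad\text{whenever }1\le|S|\le M. \tag{3.2}$$

Given $\nu$, let $H$ consist of the pairs $(d,w)$ with $\nu(g_d^{-1}(w))>1/\Lambda$, so that $|H|\le M$. For $u\in S$, let $F_S(u)$ consist of the $d$ for which $(d,g_d(u))\in H$ and $g_d(u)=g_d(u')$ for some other $u'\in S$.

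We claim that every nonempty $S$ contains a $u$ with $|F_S(u)|\le2t$. Suppose not. If $|S|\ge M$, any subset $S'$ of size $M$ has $|\mathcal N(S')|\le|H|+(D-2t)M\le(D-t)M$. If $|S|<M$, each element shares more than $2t$ of its pairs with another element, so $|\mathcal N(S)|\le(D-t)|S|$. Both conclusions contradict (3.2).

Starting from $S=\Omega$, repeatedly choose such an element $u$, put $F(u):=F_S(u)$, and remove $u$ from $S$. For $u,u',d$ as in (b), the element removed first has $d$ in its set. □

**3.3 Construction.** Choose an integer $\ell\ge6/\eta$ and put

$$k:=\binom{\ell}{2},\qquad\delta:=\frac{\eta}{12k},\qquad B:=\lceil3\cdot4^{1/\delta}\rceil,\qquad c_0:=2k\,3^{\ell^2}4^{k+1}.$$

These constants do not depend on $q$, and $k\ge\ell+1$. Put $\Lambda:=\lceil(c_0D^2q)^{1/\delta}\rceil$. Apply Lemma 3.2 with $\Gamma\supset\{0,1\}$ and $\Omega:=\Gamma^B$, so that $t=O(\log q)$. The maps $g_d,h_d$ do not depend on $\varphi$ and are built into the reduction. For each $\nu$, fix one choice of $U,E,F$.

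*Cells.* A cell is named by a time $s\in\{0,\dots,T\}$, a seed prefix $(\sigma_1,\dots,\sigma_s)\in[D]^s$, and a position $i\ge0$. Once $\sigma$ is fixed, we write $z_s(i)\in\Gamma$ for its value. Block $j$ at time $s$ consists of the positions $Bj,\dots,Bj+B-1$. The cells $z_0(1),\dots,z_0(N)$ stand for the variables of $\varphi$. For $s\ge1$ the computation rules are

$$z_s(2i)=z_{s-1}(i),\qquad z_s(2j+1)=g_{\sigma_s}(\text{block }j\text{ at time }s-1). \tag{3.3}$$

Let $r_s\in\Omega$ be the value of block 0 at time $s-1$. The *output* is $(h_{\sigma_s}(r_s))_{s=1}^T\in[q]^T$.

Hashing moves information toward block 0. Copying keeps it available for another attempt when a hash loses it.

*Paths.* A path is a sequence of positions $i_0\in[N],i_1,\dots,i_T$. Each step is either a *copy*, $i_s=2i_{s-1}$, or a *hash*, $i_s=2\lfloor i_{s-1}/B\rfloor+1$. A hash is allowed only when $i_{s-1}\ge B$. There are at most $N2^T\le4^T$ paths.

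A hash multiplies the position by at most $3/B\le4^{-1/\delta}$, a copy doubles it, and positions stay at least 1. Consequently

$$\text{every path has at most }\delta T\text{ hash steps.} \tag{3.4}$$

*Views.* Let $\sigma\in[D]^T$ and let $\Pi$ be a $k$-tuple of paths. The view $V(\sigma,\Pi)$ contains, at each time $0,\dots,T$, block 0 and the blocks in which the paths of $\Pi$ lie at that time. An assignment of values to a view is *admissible* if its values at time 0 are Boolean and it satisfies every rule (3.3) and every clause whose cells all lie in the view.

*The system.* For each $(\sigma,\Pi)$, introduce a probability vector $\xi_{\sigma,\Pi}$ on the admissible assignments to $V(\sigma,\Pi)$. Require any two of these vectors to have the same marginal on the intersection of their views. Require $\mu_\sigma$ to be the probability vector of the output under $\xi_{\sigma,\Pi}$.

There are at most $D^T4^{kT}$ views, each with at most $B(k+1)(T+1)$ cells, so the system has size $N^{O(1)}$. A satisfying assignment, padded with zeros and extended by (3.3), gives a 0–1 solution. This proves Theorem 3.1(i).

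For the rest of the section, let $\varphi$ be unsatisfiable and fix a point of $P$. Any set of cells contained in a view has a well-defined joint law. In particular, the law of cells at times before $s$ does not depend on $\sigma_s,\dots,\sigma_T$. We write $\Pr_\sigma$ for the law of $(r_1,\dots,r_T)$ under seed $\sigma$.

Define a *transcript* $y=(y_1,\dots,y_T)$ recursively, as a function of $\sigma$ and $r_1,\dots,r_T$. At step $s$, take the sets $U,E$ of Lemma 3.2(a) for the conditional law of $r_s$ given $y_1,\dots,y_{s-1}$. There are three cases.

- If $r_s\in U$, the step is *revealed* and $y_s:=r_s$.
- If $r_s\notin U$ and $\sigma_s\in E(r_s)$, the step is *lost* and $y_s:=*$.
- Otherwise the step is *free* and $y_s:=h_{\sigma_s}(r_s)$.

Symbols of different kinds are regarded as distinct. By induction, $U$ and $E$ at step $s$ depend only on the earlier seeds and the earlier transcript. For each $\sigma$ there are at most $(2Dq+1+q)^T\le(4Dq)^T$ transcripts. Let $f(y)$ be the number of free steps.

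Given any earlier transcript, the probability that a step is free and has a specified output symbol is at most $4/q$. Summing over the possible sets of free steps gives

$$\Pr\nolimits_\sigma(\text{output}=o,\ f=j)\le2^T(4/q)^j\le8^Tq^{-j}. \tag{3.5}$$

The next lemma shows that transcripts with few free steps have little total mass.

**3.4 Lemma.** There is a constant $c_1$, depending only on $\ell$, such that for $0\le j\le T$

$$\sum_\sigma\Pr\nolimits_\sigma(f=j)\le(c_1t)^TD^{\,j+\eta T/3}. \tag{3.6}$$

*Proof.* We define certain unlikely steps, called charged steps. We then show that a transcript with few free steps forces many of them.

*Step 1: Charged steps.* Fix $\sigma$ and a path $\pi$. Call step $s$ a *stall* of $\pi$ if it is a copy with $i_{s-1}\ge B$. At a stall, let $u_s^\pi$ be the value of the block containing $i_{s-1}$ at time $s-1$, and put $w_s^\pi:=g_{\sigma_s}(u_s^\pi)$. Let $w^\pi$ be the list of these values over all stalls.

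At stall $s$, let $\nu$ be the conditional law of $u_s^\pi$ given the earlier entries of $w^\pi$. We do not condition on the transcript here. Take the sets $F$ of Lemma 3.2(b) for $\nu$, and call the stall *light* if $\nu(g_{\sigma_s}^{-1}(w_s^\pi))\le1/\Lambda$. For fixed $\sigma$ and $\pi$, the list $w^\pi$ determines which stalls are light. By the chain rule,

$$\text{each value of }w^\pi\text{ with at least }\delta T\text{ light stalls has probability at most }\Lambda^{-\delta T}. \tag{3.7}$$

For an assignment in the support of $\xi_{\sigma,\Pi}$, call step $s$ *charged* if $\sigma_s\in E(r_s)$, or if $\sigma_s\in F(u_s^\pi)$ for some $\pi\in\Pi$ that stalls at $s$. Let $\chi$ be the number of charged steps.

Fix $\Pi$, draw $\sigma$ uniformly, and then draw an assignment from $\xi_{\sigma,\Pi}$. The seed $\sigma_s$ is independent of the history formed by the earlier seeds and the values at times before $s$. This history determines which earlier steps were charged. It also determines the set of values of $\sigma_s$ that would charge step $s$, and this set has size at most $2t(k+1)$. A union bound over sets of steps gives, for every real $v\le T$,

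$$\sum_\sigma\xi_{\sigma,\Pi}(\chi\ge v)\le(4t(k+1))^TD^{T-v}. \tag{3.8}$$

For $v\le0$ this bound is trivial.

*Step 2: Distinct samples.* Fix $\sigma$ and a transcript $y$ with $f(y)=j$ and

$$\Pr\nolimits_\sigma(y)\ge(4D^2q)^{-T}. \tag{3.9}$$

Any set of at most $k$ variables of $\varphi$ lies in a view with seed $\sigma$. Conditionally on $y$, these sets therefore have consistent laws, and the laws respect the clauses.

We claim that for each $r\le\ell$ there is a set $I$ of $r-1$ variables with $r$ distinct assignments, each of conditional probability at least $3^{-(r-1)}$. This is trivial for $r=1$. Suppose that it holds for some $r<\ell$, and condition further on the first of the $r$ assignments. Note that $|I|+3\le k$.

If every variable now had a value of probability greater than $2/3$, the preferred values of the variables of any clause would occur together with positive probability. The preferred values would then satisfy $\varphi$. Hence some variable, necessarily outside $I$, takes each value with probability at least $1/3$. Add it to $I$. Extend the first assignment in both ways, and extend each other assignment by its more likely value. This proves the claim.

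Take $r=\ell$. For each pair $a<b$ in $[\ell]$, choose a variable $i_{ab}$ on which the $a$th and $b$th assignments differ.

*Step 3: Following the disagreements.* We generate $\ell$ samples and $k$ paths $\pi_{ab}$ together. The path $\pi_{ab}$ starts at $i_{ab}$. Draw the samples independently, conditionally on $y$, on block 0 at all times and on the time-0 blocks containing the $i_{ab}$. Let $\mathcal G$ be the event that samples $a$ and $b$ differ at $i_{ab}$ for every pair. By Step 2, $\mathcal G$ has probability at least $3^{-\ell^2}$.

At step $s$, the path $\pi_{ab}$ hashes if a hash is allowed and $g_{\sigma_s}$ takes different values on its current block in samples $a$ and $b$. Otherwise it copies. Then extend every sample, independently and by its conditional law, to the new blocks of all $k$ paths. This is possible because the cells exposed so far always lie in a view.

The conditional probabilities telescope. Hence the probability of ending with paths $\Pi$ and samples $z^1,\dots,z^\ell$ is either zero or

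$$\prod_{a=1}^\ell\xi_{\sigma,\Pi}(z^a\mid y). \tag{3.10}$$

We may therefore bound the probability of any event by treating the samples as independent for each fixed $\Pi$, and then summing over $\Pi$.

On $\mathcal G$, the rules (3.3) show that samples $a$ and $b$ differ at every cell of $\pi_{ab}$. By construction they have the same list $w^{\pi_{ab}}$. By (3.7), (3.9) and (3.10), the probability that the common list of some pair has at least $\delta T$ light stalls is at most

$$4^{kT}\,k\,\Lambda^{-\delta T}(4D^2q)^T\le k\,(4^{k+1}/c_0)^T\le\tfrac12\,3^{-\ell^2}.$$

So with probability at least $\frac12 3^{-\ell^2}$, the event $\mathcal G$ occurs and no pair has that many light stalls. Consider such an outcome.

Discard the free steps, the steps at which some path hashes, and the steps at which some $\pi_{ab}$ has a light stall for samples $a,b$. By (3.4), at least $T-j-2k\delta T$ steps remain. Let $s$ be one of them.

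If $s$ is lost, it is charged in every sample. If $s$ is revealed, all samples agree on block 0 at time $s-1$. No path can then lie in that block, so every path stalls at $s$. On the block of $\pi_{ab}$, samples $a$ and $b$ have distinct values with the same image under $g_{\sigma_s}$. They use the same $\nu$ and $F$, because their lists agree, and the stall is not light. By Lemma 3.2(b), step $s$ is charged in one of the two samples. Since this holds for every pair, $s$ is charged in at least $\ell-1$ samples.

By averaging, and since $2k\delta+1/\ell\le\eta/3$, some sample has

$$\chi\ge v:=T-j-\eta T/3 .$$

Using (3.10) again, we obtain

$$\tfrac12\,3^{-\ell^2}\le\ell\sum_\Pi\xi_{\sigma,\Pi}(\chi\ge v\mid y). \tag{3.11}$$

*Step 4: Summation.* For each $\sigma$, the transcripts violating (3.9) have total probability at most $D^{-T}$. Multiply (3.11) by $\Pr_\sigma(y)$, and sum over $\sigma$ and over the remaining transcripts with $f(y)=j$. By (3.8),

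$$\sum_\sigma\Pr\nolimits_\sigma(f=j)\le1+2\ell\,3^{\ell^2}4^{kT}(4t(k+1))^TD^{\,j+\eta T/3}.$$

This gives (3.6). □

*Proof of Theorem 3.1(ii).* Split $\mu_\sigma(o)$ into $T+1$ parts according to the value of $f$. Convexity, (3.5), (3.6) and $D\le q^\alpha$ give

$$\begin{aligned}\sum_{\sigma,o}\mu_\sigma(o)^{1+\alpha}&\le(T+1)^\alpha\sum_{j=0}^T(8^Tq^{-j})^\alpha(c_1t)^TD^{\,j+\eta T/3}\\&\le(2^{1+\alpha}8^\alpha c_1t)^TK^{\eta/3}.\end{aligned}$$

Since $t=O(\log q)$, we have $2^{1+\alpha}8^\alpha c_1t\le D^{2\eta/3}$ for all large $q$. □

## 4. The intractability of approximate norm maximization

Multiply the right-hand sides of the system of Theorem 3.1 by a new variable $\lambda\ge0$, and let $\hat P$ be the resulting cone of triples $(\lambda,\mu,\xi)$. Every component of such a triple lies in $[0,\lambda]$. If $\lambda>0$, then $(\mu,\xi)/\lambda\in P$.

The auxiliary variables $\xi$ far outnumber the variables $\mu$. We use a product construction, of the kind commonly used to amplify gaps, to make their effect on the exponent negligible.

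**4.1 Theorem.** Fix a real $p>1$ and $\varepsilon>0$. For polytopes $X=\{x\in R^n_+\mid Ax=b\}\subset[0,1]^n$ with integer data of absolute value at most $n$, it is NP-hard to distinguish

$$\omega_p(X)^p\ge n^{1-1/p-\varepsilon}\qquad\text{from}\qquad\omega_p(X)^p\le n^\varepsilon .$$

*Proof.* Put $p':=p/(p-1)$. Apply Theorem 3.1 with $\alpha=p-1$ and a small $\eta$. Take for $q$ a power of two so large that $D\ge2$ and $Dq\le D^{p'+\eta}$. The index set $J:=[D]^T\times[q]^T$ of $\mu$ then has at most $K^{p'+\eta}$ elements.

Let $S$ be the number of components of $\xi$. Since $S=N^{O(1)}$ and $K\ge N$, there is an integer $r$, independent of $\varphi$, with $K^{\eta r}\ge4(S+1)$.

Introduce a nonnegative variable $x_w$ for each word $w$ over $J$ of length at most $r$. Introduce also a vector $\xi_w$ for each word of length less than $r$, and a slack variable $x_*\ge0$. Impose

$$x_\emptyset+x_*=1,\qquad\bigl(x_w,\ (x_{wj})_{j\in J},\ \xi_w\bigr)\in\hat P\quad\text{for }|w|<r. \tag{4.1}$$

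The point with $x_*=1$ and all other variables zero is feasible, and all variables lie in $[0,1]$. Their number $n$ satisfies

$$K^r\le n\le4(S+1)|J|^r\le K^{r(p'+2\eta)}. \tag{4.2}$$

Call $x_w$ a *leaf* if $|w|=r$. Rescale every variable that is not a leaf by the factor $1/n$, and let $X$ be the resulting polytope. Its data lie in $\{0,\pm1,\pm n\}$, and the rescaled coordinates have sum at most 1.

If $\varphi$ is satisfiable, let $(\mu,\xi)\in P$ be a 0–1 point. Then $x_w:=\prod_i\mu(w_i)$, $\xi_w:=x_w\xi$ and $x_*:=0$ solve (4.1), and exactly $K^r$ leaves equal 1. Hence $\omega_p^p\ge K^r\ge n^{1/(p'+2\eta)}$.

If $\varphi$ is unsatisfiable, every solution of (4.1) has $\sum_jx_{wj}^p\le K^\eta x_w^p$ for $|w|<r$. Therefore

$$\sum_{|w|=r}x_w^p\le K^{\eta r}, \tag{4.3}$$

and $\omega_p^p\le K^{\eta r}+1\le n^{2\eta}$. A sufficiently small $\eta$ gives the theorem. □

Taking $p$th roots and recalling Proposition 2.1, we obtain row 1 of Table 1 and the hardness entry of row 5.

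**4.2 Corollary.** For every fixed real $p>1$ and $\varepsilon>0$, it is NP-hard to approximate $\omega_p$ within $n^{(p-1)/p^2-\varepsilon}$, even over polytopes in $R^n_+$. Over these polytopes, $n+1$ linear programs achieve the factor $n^{(p-1)/p^2}$.

For $p<2$, leaving the orthant gives a larger exponent.

**4.3 Corollary.** For fixed $1\le p\le2$ and $\varepsilon>0$, it is NP-hard to approximate $\omega_p$ over polytopes (1.2) within $n^{1/4-\varepsilon}$.

*Proof.* Take the polytope constructed in Theorem 4.1 for the exponent 2. Then $D=q$ is a power of two. With $\kappa:=K^r$, the leaves form a $\kappa\times\kappa$ array whose rows are indexed by seeds and whose columns are indexed by outputs. Multiply each row by the Sylvester–Hadamard matrix of order $\kappa$. This is an invertible rational change of variables, so the result has the form (1.2).

If $\varphi$ is satisfiable, every row of the point constructed above is a coordinate vector. All $\kappa^2$ transformed entries are then $\pm1$, and $\omega_p\ge\kappa^{2/p}$.

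If $\varphi$ is unsatisfiable, (4.3) bounds the Euclidean norm of the transformed array by $\kappa^{(1+\eta)/2}$. Hence

$$\omega_p\le\kappa^{2/p-1}\kappa^{(1+\eta)/2}+1\le2\kappa^{2/p-(1-\eta)/2}.$$

Since $\kappa^\eta\ge2$, the ratio of the two bounds is at least $\kappa^{1/2-2\eta}$. By (4.2), $n\le\kappa^{2+2\eta}$, and it remains to take $\eta$ small. □

We return finally to the question behind the reduction of [11]: does a given subset of the cube contain a vertex of the cube? For projected polytopes, the next theorem shows that this question stays hard up to the gap at which Theorem 2.2 decides it.

**4.4 Theorem.** Fix $1\le p\le2$ and a rational $\theta$ with $2/(p+2)<\theta<1$. For projected polytopes $X\subset[-1,1]^n$, it is NP-hard to distinguish the following cases.

(i) $X$ contains a point of $\{-1,1\}^n$, so that $\omega_p(X)^p=n$.

(ii) $\omega_p(X)^p=\lceil n^\theta\rceil$, and this value is attained at a 0–1 point.

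*Proof.* Choose an even integer $\rho$ with $0<3/\rho\le\theta-2/(p+2)$, and put $\rho':=\rho/(\rho-1)$. Apply Theorem 3.1 with

$$\alpha=\frac{p}{\rho-1},\qquad\eta=\frac1\rho,\qquad q=2^{a\rho/2}.$$

Here the integer $a$ is taken so large that also $D\ge2^{ap/2}$ and $D^{1/\rho}\ge2\rho$. Let $\mathbb F$ be the field with $G:=2^{aT}$ elements. Since $q^T=G^{\rho/2}$, we may identify the outputs $o$ with the elements of $\mathbb F^{\rho/2}$. Following [1], define sign vectors $c_o$ by

$$c_o(v):=(-1)^{\operatorname{Tr}\left(\sum_{i=1}^{\rho/2}o_iv^{2i-1}\right)},\qquad v\in\mathbb F\setminus\{0\}.$$

For uniform $o$, the coordinates of $c_o$ are $\rho$-wise independent uniform signs. Indeed, suppose that the product over a nonempty set of at most $\rho$ coordinates had nonzero mean. The power sums of that set of orders $1,3,\dots,\rho-1$ would vanish. By squaring, so would those of all orders $1,\dots,\rho$, which contradicts the nonsingularity of a Vandermonde matrix.

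The usual moment bound for independent signs therefore gives $\sum_o|w\cdot c_o|^\rho\le G^{\rho/2}\rho^{\rho/2}$ for every Euclidean unit vector $w$.

For $(\mu,\xi)\in P$, put $x_\sigma:=\sum_o\mu_\sigma(o)c_o$ and $x(\mu):=(x_\sigma)_\sigma$. This vector lies in $[-1,1]^n$, where

$$n:=K(G-1)\le K^{(p+2)/p}. \tag{4.4}$$

Hölder's inequality gives $\|x_\sigma\|_2\le\sqrt{\rho G}\,\|\mu_\sigma\|_{\rho'}$, and hence

$$\|x_\sigma\|_p^p\le G^{1-p/2}\|x_\sigma\|_2^p\le\rho G\,\|\mu_\sigma\|_{\rho'}^p .$$

Put $M_\sigma:=\sum_o\mu_\sigma(o)^{1+\alpha}$. Jensen's inequality for the distribution $\mu_\sigma$ gives $\sum_o\mu_\sigma(o)^{\rho'}\le M_\sigma^{1/p}$. Thus $\|\mu_\sigma\|_{\rho'}^p\le M_\sigma^{1-1/\rho}$.

If $\varphi$ is unsatisfiable, then $\sum_\sigma M_\sigma\le K^{1/\rho}$, and by concavity $\sum_\sigma M_\sigma^{1-1/\rho}\le K^{2/\rho}$. Using $G\le2n/K$ and (4.4), we obtain

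$$\|x(\mu)\|_p^p\le\rho GK^{2/\rho}\le nK^{-1+3/\rho}\le n^{2/(p+2)+3/\rho}\le n^\theta. \tag{4.5}$$

Let $u$ be a 0–1 vector with $\lceil n^\theta\rceil$ ones, and define

$$X:=\{x(\mu)+(1-\lambda)u\mid(\lambda,\mu,\xi)\in\hat P,\ \lambda\le1\}.$$

This is a projected polytope with a description of polynomial size. It is the convex hull of $u$ and the image of $P$, so it lies in the cube. If $\varphi$ is satisfiable, a 0–1 point of $P$ maps to a sign vector, which gives (i). Otherwise (4.5) and the convexity of the norm give (ii). □

In both cases the maximum is attained at an integer point. Letting $\theta$ approach $2/(p+2)$ and using Corollary 2.3 completes rows 2 and 3 of Table 1.

**4.5 Corollary.** For fixed $1\le p\le2$ and $\varepsilon>0$, it is NP-hard to approximate $\omega_p$ over projected polytopes within $n^{1/(p+2)-\varepsilon}$. This holds even under the promise that $X\subset[-1,1]^n$ has an integer maximizer. Under that promise, one linear program achieves the factor $(49\,n\ln2m)^{1/(p+2)}$.
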